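\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\nn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\allowdisplaybreaks

\begin{document}

\title{Convergence Beyond the Star: A Short Proof for Two Timescale Hybrid Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two timescale hybrid federated learning ({\tt TT-HF}) combines local gradient steps, device-to-device (D2D) consensus inside clusters, and occasional aggregation of one sampled device per cluster. Lin, Hosseinalipour, Azam, Brinton and Michelusi proved that it converges at rate $\mathcal O(1/t)$ when the global loss is strongly convex. In this paper, we give a short, self-contained proof of their theorem under the same hypotheses. We view every cluster as taking a perturbed gradient step on the \emph{global} loss. That step does not expand distances, so the standard deviation of the cluster models grows only additively, and the products whose estimation occupies much of the original proof never arise. The constant also improves: it loses a factor exponential in the step size parameter, as well as its dependence on the smallest cluster.
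\end{abstract}

\section{Introduction}
\noindent In federated learning, edge devices run stochastic gradient descent (SGD) on their own data, and a server periodically merges their models. Uplink transmissions are costly, but when they are rare, devices with different data drift apart.

Lin \emph{et al.}~\cite{star} introduced {\tt TT-HF} to ease this tension. Devices average their models within clusters over D2D links, so that the server needs to hear from only one device in each cluster. The main result of~\cite{star}, its Theorem~2, bounds the expected optimality gap at every time $t$ by $\nu/(t+\alpha)$, with $\nu$ explicit. The local losses need not be convex, the aggregation period is arbitrary, and gradient diversity is restricted only between clusters.

Most of the work in that proof comes from one estimate, which lets the spread of the cluster models be multiplied by a factor larger than one at every iteration. We show that this factor can be taken equal to one, after which the theorem follows in a few lines.

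\textbf{Related Work:} The journal version~\cite{jsac} of~\cite{star} allows a more general gradient diversity, which we do not consider, and has a longer proof based on coupled dynamic systems. We know of no other proof of the theorem. Later analyses of semi-decentralized learning~\cite{guo,parasnis,rodio} concern other algorithms or hypotheses.

The tools we use are known. The closest argument is the drift bound for local SGD of Woodworth, Patel and Srebro~\cite[Lemma~8]{wps}, from which we take the idea of comparing local models through the gradient step of the global loss. Their setting has no clusters or device sampling, and their theorem concerns averaged iterates and convex local losses. Accumulating unsquared distances along nonexpansive steps is the method of the stability analysis of Hardt, Recht and Singer~\cite{hrs}. Tracking the average model follows~\cite{stich}, the descent estimate is the usual one for SGD with biased gradients (see e.g.,~\cite{biased}), and the final induction is the classical one for SGD~\cite[Theorem~4.7]{bcn}. The division into a dispersion bound, a one-step bound and an induction is that of~\cite{star}.

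\textbf{Summary of Contributions:} After recalling the model (Sec.~\ref{sec:model}), we prove the theorem of~\cite{star} in full, with a smaller constant (Sec.~\ref{sec:conv}). The proof treats SGD noise, consensus error and gradient diversity as one additive perturbation of a cluster, and treats device sampling as additional zero-mean noise. It quotes no result of~\cite{star} or of the works above, and the textbook facts it needs are proved in the Appendix. We then identify which parts of the earlier arguments have been removed (Sec.~\ref{sec:compare}).

\section{System Model and Learning Procedure}\label{sec:model}

\subsection{Network and Learning Task}
There are $I$ devices, split into disjoint clusters $\mathcal S_1,\dots,\mathcal S_N$. Cluster $c$ has size $s_c$ and weight $\varrho_c=s_c/I$, and $\varrho^{\mathsf{min}}=\min_c\varrho_c$. Device $i$ has a differentiable loss $F_i:\mathbb R^M\to\mathbb R$. The cluster losses and the global loss are
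\begin{equation*}
\hat F_c=\frac1{s_c}\sum_{i\in\mathcal S_c}F_i,\qquad
F=\sum_{c=1}^N\varrho_c\hat F_c=\frac1I\sum_{i=1}^IF_i .
\end{equation*}

\begin{assumption}\label{as:loss}
Each $\nabla F_i$ is $\beta$-Lipschitz, and $F$ is $\mu$-strongly convex with $\mu>0$: for all $\mathbf u,\mathbf v$,
\begin{equation}\label{eq:sc}
F(\mathbf v)\ge F(\mathbf u)+\nabla F(\mathbf u)^\top(\mathbf v-\mathbf u)+\frac\mu2\|\mathbf v-\mathbf u\|^2 .
\end{equation}
The gradient diversity is at most $\delta$, meaning that $\|\nabla\hat F_c(\w)-\nabla F(\w)\|\le\delta$ for all $c$ and $\w$.
\end{assumption}

We write $\w^*$ for the minimizer of $F$.

\subsection{The {\tt TT-HF} Procedure}
Every device starts from the same deterministic model, $\w_i^{(0)}=\hat\w^{(0)}$. Global aggregations take place at the times $t_k=k\tau$, where $\tau\ge1$ is an integer and $t_0=0$. For each interval $\mathcal T_k=\{t_{k-1}+1,\dots,t_k\}$, the server draws a device $n_c$ uniformly from each $\mathcal S_c$. This draw is independent of earlier draws and of the SGD and consensus steps up to time $t_k$. Iteration $t\in\mathcal T_k$ has three stages.

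\textbf{Local SGD:} With $\mathbf n_i^{(t-1)}$ denoting its mini-batch noise, device $i$ computes
\begin{equation*}
\widetilde\w_i^{(t)}=\w_i^{(t-1)}-\eta_{t-1}\big(\nabla F_i(\w_i^{(t-1)})+\mathbf n_i^{(t-1)}\big).
\end{equation*}

\textbf{Local consensus:} Cluster $c$ runs some number of D2D rounds, possibly none. Each round multiplies the models by a symmetric matrix whose rows sum to one. We use only that this preserves the cluster average, so that device $i\in\mathcal S_c$ ends with
\begin{equation}\label{eq:z}
\mathbf z_i^{(t)}=\frac1{s_c}\sum_{j\in\mathcal S_c}\widetilde\w_j^{(t)}+\mathbf e_i^{(t)},
\qquad \sum_{i\in\mathcal S_c}\mathbf e_i^{(t)}=\mathbf 0 .
\end{equation}

\textbf{Global aggregation:} The global model is
\begin{equation*}
\hat\w^{(t)}=\sum_{c=1}^N\varrho_c\,\mathbf z_{n_c}^{(t)} .
\end{equation*}
If $t=t_k$, it is broadcast and $\w_i^{(t)}=\hat\w^{(t)}$ for all $i$. Otherwise $\w_i^{(t)}=\mathbf z_i^{(t)}$, and $\hat\w^{(t)}$ is the model that the server would obtain by aggregating at time $t$, as in~\cite[Appendix~C]{star}.

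Let $\E_t$ denote expectation given the models $\w_1^{(t)},\dots,\w_I^{(t)}$.

\begin{assumption}\label{as:noise}
$\E_t[\mathbf n_i^{(t)}]=\mathbf 0$ and $\E\|\mathbf n_i^{(t)}\|^2\le\sigma^2$ for all $i,t$.
\end{assumption}

\begin{assumption}\label{as:cons}
For some $\phi\ge0$, the consensus errors satisfy $\frac1I\sum_{i}\|\mathbf e_i^{(t)}\|^2\le\eta_t^2\phi^2$ for all $t\ge1$.
\end{assumption}

Assumption~\ref{as:cons} is the hypothesis written $\epsilon^{(t)}=\eta_t\phi$ in~\cite[Theorem~2]{star}. All three assumptions are in force from now on. By induction on $t$ they make every model square integrable, so the expectations below are finite.

\section{Convergence Analysis of {\tt TT-HF}}\label{sec:conv}

\subsection{Additive Growth of the Model Dispersion}
We begin with the quantity that measures how far the clusters have drifted apart.

\begin{definition}
Let $\bar\w_c^{(t)}=\frac1{s_c}\sum_{i\in\mathcal S_c}\w_i^{(t)}$ and $\bar\w^{(t)}=\sum_c\varrho_c\bar\w_c^{(t)}$. For random vectors $\mathbf a_c$ indexed by the clusters, let
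\begin{equation*}
\nn{\mathbf a_c}=\Big(\E\sum_{c=1}^N\varrho_c\|\mathbf a_c\|^2\Big)^{1/2}.
\end{equation*}
The model dispersion is $A^{(t)}=\nn{\bar\w_c^{(t)}-\bar\w^{(t)}}^2$.
\end{definition}

Being an $L^2$ norm, $\nn{\cdot}$ obeys the triangle inequality. Also, $\w_i^{(t)}-\bar\w_c^{(t)}$ is zero at the times $t_k$ and equals $\mathbf e_i^{(t)}$ at all other times, so
\begin{equation}\label{eq:within}
\frac1I\sum_{c=1}^N\sum_{i\in\mathcal S_c}\|\w_i^{(t)}-\bar\w_c^{(t)}\|^2\le\eta_t^2\phi^2,\quad\forall t\ge0 .
\end{equation}

\begin{proposition}\label{prop:disp}
Let $G=\sigma+\phi+\delta$. If $\eta_t\le\mu/\beta^2$ for all $t$, then
\begin{equation*}
\sqrt{A^{(t)}}\le G\sum_{\ell=t_{k-1}}^{t-1}\eta_\ell,\qquad t_{k-1}\le t<t_k .
\end{equation*}
\end{proposition}

\begin{proof}
Let $\Phi(\w)=\w-\eta_t\nabla F(\w)$. Expanding the square and using~\eqref{eq:mono} and the Lipschitz bound on $\nabla F$ shows that $\Phi$ is nonexpansive:
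\begin{align*}
\|\Phi(\mathbf u)-\Phi(\mathbf v)\|^2
&\le(1-2\mu\eta_t+\beta^2\eta_t^2)\|\mathbf u-\mathbf v\|^2\\
&\le\|\mathbf u-\mathbf v\|^2 .
\end{align*}
If there is no aggregation at time $t+1$, then~\eqref{eq:z} gives $\bar\w_c^{(t+1)}=\Phi(\bar\w_c^{(t)})-\eta_t\mathbf r_c$, where
\begin{align*}
\mathbf r_c={}&\frac1{s_c}\sum_{i\in\mathcal S_c}\mathbf n_i^{(t)}
+\frac1{s_c}\sum_{i\in\mathcal S_c}\big[\nabla F_i(\w_i^{(t)})-\nabla F_i(\bar\w_c^{(t)})\big]\\
&+\big[\nabla\hat F_c(\bar\w_c^{(t)})-\nabla F(\bar\w_c^{(t)})\big].
\end{align*}
By Jensen's inequality, Assumptions~\ref{as:loss} and~\ref{as:noise}, and~\eqref{eq:within}, the three terms have $\nn{\cdot}$-norm at most $\sigma$, $\beta\eta_t\phi$ and $\delta$. Since $\beta\eta_t\le\mu/\beta\le1$, we get $\nn{\mathbf r_c}\le G$.

By~\eqref{eq:var}, replacing the mean $\bar\w^{(t+1)}$ by any other center can only increase the dispersion. With the center $\Phi(\bar\w^{(t)})$,
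\begin{align}
\sqrt{A^{(t+1)}}
&\le\nn{\bar\w_c^{(t+1)}-\Phi(\bar\w^{(t)})}\nonumber\\
&\le\nn{\Phi(\bar\w_c^{(t)})-\Phi(\bar\w^{(t)})}+\eta_tG\nonumber\\
&\le\sqrt{A^{(t)}}+\eta_tG .\label{eq:add}
\end{align}
Summing from $A^{(t_{k-1})}=0$ proves the claim.
\end{proof}

Only the global gradient appears in $\Phi$. This is why no convexity of $F_i$ or $\hat F_c$ is needed.

\subsection{One-Step Behavior of $\hat\w^{(t)}$}
Write $\Delta_t=\E[F(\hat\w^{(t)})-F(\w^*)]$. The next bound is the form of~\cite[Theorem~1]{star} that we need. To prove it, we regard $\hat\w^{(t+1)}$ as the result of one noisy step from $\bar\w^{(t)}$.

\begin{theorem}\label{thm:step}
If $\eta_{t+1}\le\eta_t\le1/\beta$, then
\begin{equation*}
\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\frac{\eta_t\beta^2}{2}A^{(t)}+\frac{\eta_t^2\beta}{2}(\sigma^2+2\phi^2).
\end{equation*}
\end{theorem}

\begin{proof}
Put $\mathbf g=\nabla F(\bar\w^{(t)})$ and $\mathbf h=\frac1I\sum_i\nabla F_i(\w_i^{(t)})$. By~\eqref{eq:z}, $\hat\w^{(t+1)}=\bar\w^{(t)}-\eta_t\mathbf h+\boldsymbol\xi$, where
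\begin{equation*}
\boldsymbol\xi=-\frac{\eta_t}{I}\sum_{i=1}^I\mathbf n_i^{(t)}+\sum_{c=1}^N\varrho_c\,\mathbf e_{n_c}^{(t+1)} .
\end{equation*}
Since $n_c$ is uniform, the second sum has mean zero given all the $\w_i^{(t)}$, $\mathbf n_i^{(t)}$ and $\mathbf e_i^{(t+1)}$. Hence the two sums are orthogonal in $L^2$, $\E_t[\boldsymbol\xi]=\mathbf 0$, and Jensen's inequality gives $\E\|\boldsymbol\xi\|^2\le\eta_t^2(\sigma^2+\phi^2)$. By~\eqref{eq:smooth} and $\beta\eta_t\le1$,
\begin{align}
&\E_t[F(\hat\w^{(t+1)})]-F(\bar\w^{(t)})\nonumber\\
&\quad\le-\eta_t\mathbf g^\top\mathbf h+\frac{\eta_t}2\|\mathbf h\|^2+\frac\beta2\E_t\|\boldsymbol\xi\|^2\nonumber\\
&\quad=-\frac{\eta_t}2\|\mathbf g\|^2+\frac{\eta_t}2\|\mathbf h-\mathbf g\|^2+\frac\beta2\E_t\|\boldsymbol\xi\|^2 .\label{eq:descent}
\end{align}
Here $\|\mathbf g\|^2\ge2\mu[F(\bar\w^{(t)})-F(\w^*)]$ by~\eqref{eq:pl}. Applying Jensen's inequality and smoothness, and then~\eqref{eq:var} inside each cluster together with~\eqref{eq:within}, we also have
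\begin{align*}
\E\|\mathbf h-\mathbf g\|^2&\le\frac{\beta^2}{I}\sum_{i=1}^I\E\|\w_i^{(t)}-\bar\w^{(t)}\|^2\\
&\le\beta^2(A^{(t)}+\eta_t^2\phi^2)\le\beta^2A^{(t)}+\beta\eta_t\phi^2 .
\end{align*}
Taking expectations in~\eqref{eq:descent} now gives the claim with $\E[F(\bar\w^{(t)})-F(\w^*)]$ in place of $\Delta_t$. This quantity is at most $\Delta_t$, because $F$ is convex and $\bar\w^{(t)}=\E_t[\hat\w^{(t)}]$. (At the times $t_k$ the two models coincide, and at other times the identity follows from uniform sampling.) As $1-\mu\eta_t\ge0$, the proof is complete.
\end{proof}

Theorem~\ref{thm:step} holds whether or not an aggregation occurs at $t$ or $t+1$, so a single induction over $t$ will suffice.

\subsection{Sublinear Convergence of $\hat\w^{(t)}$}
We can now prove the main result of~\cite{star}. Its constant is
\begin{align*}
Z={}&\frac{\sigma^2+2\phi^2}{2\beta}+\frac{24\gamma}{\varrho^{\mathsf{min}}}(\tau-1)\Big(1+\frac{\tau-2}{\alpha}\Big)\\
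&\qquad\qquad\times\Big(1+\frac{\tau-1}{\alpha-1}\Big)^{4\beta\gamma}(\sigma^2+\phi^2+\delta^2),
\end{align*}
and the constant that our proof produces is
\begin{equation*}
Z_0=\frac{\sigma^2+2\phi^2}{2\beta}+\frac{\gamma(\tau-1)^2}{2\alpha}\Big(1+\frac{\tau-1}{\alpha}\Big)G^2 .
\end{equation*}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:cons}, let $\eta_t=\frac{\gamma}{t+\alpha}$ with $\gamma>1/\mu$ and $\alpha\ge\gamma\beta^2/\mu$. Then
\begin{equation}\label{eq:main}
\E\big[F(\hat\w^{(t)})-F(\w^*)\big]\le\frac{\nu}{t+\alpha},\quad\forall t\ge0,
\end{equation}
where
\begin{equation*}
\nu=\max\Big\{\frac{\beta^2\gamma^2Z}{\mu\gamma-1},\ \alpha\big[F(\hat\w^{(0)})-F(\w^*)\big]\Big\}.
\end{equation*}
Moreover, $Z_0\le Z$, and~\eqref{eq:main} remains true with $Z_0$ in place of $Z$.
\end{theorem}

\begin{proof}
Since $\mu\le\beta$, the hypotheses give $\alpha\ge\beta\gamma>1$ and $\eta_t\le\mu/\beta^2\le1/\beta$. The inequality $Z_0\le Z$ then holds factor by factor, because $G^2\le3(\sigma^2+\phi^2+\delta^2)$ and
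\begin{equation*}
\frac{\tau-1}{\alpha}\le1+\frac{\tau-2}{\alpha},\quad
1+\frac{\tau-1}{\alpha}\le\Big(1+\frac{\tau-1}{\alpha-1}\Big)^{4\beta\gamma}.
\end{equation*}
It therefore suffices to prove~\eqref{eq:main} with $\nu$ defined by $Z_0$.

For $t_{k-1}\le t<t_k$, we have both $\eta_{t_{k-1}}\le\gamma/\alpha$ and $\eta_{t_{k-1}}\le(1+\frac{\tau-1}{\alpha})\eta_t$. Proposition~\ref{prop:disp} yields
\begin{align}
A^{(t)}&\le(\tau-1)^2G^2\eta_{t_{k-1}}^2\nonumber\\
&\le\frac{\gamma(\tau-1)^2}{\alpha}\Big(1+\frac{\tau-1}{\alpha}\Big)G^2\eta_t,\label{eq:Aeta}
\end{align}
so Theorem~\ref{thm:step} gives $\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\eta_t^2\beta^2Z_0$ for all $t\ge0$.

By the definition of $\nu$, \eqref{eq:main} holds at $t=0$, and $\beta^2\gamma^2Z_0\le(\mu\gamma-1)\nu$. If~\eqref{eq:main} holds at $t$, then with $m=t+\alpha\ge\mu\gamma$,
\begin{align*}
\Delta_{t+1}&\le\Big(1-\frac{\mu\gamma}{m}\Big)\frac\nu m+\frac{(\mu\gamma-1)\nu}{m^2}\\
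&=\frac{(m-1)\nu}{m^2}\le\frac{\nu}{m+1}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The spacing of the aggregations enters only through~\eqref{eq:Aeta}, so the proof also covers growing intervals, which are known to work for local SGD~\cite{spiri}. Take $t_k=k^2$. For $t_{k-1}\le t<t_k$ we have $t-t_{k-1}\le2\sqrt{t_{k-1}}\le t_{k-1}+\alpha$, and hence $\eta_{t_{k-1}}\le2\eta_t$. Proposition~\ref{prop:disp} gives $A^{(t)}\le4t_{k-1}G^2\eta_{t_{k-1}}^2\le8\gamma G^2\eta_t$. Thus~\eqref{eq:main} holds with $Z$ replaced by $\frac{\sigma^2+2\phi^2}{2\beta}+4\gamma G^2$, using only $\lfloor\sqrt t\rfloor$ global aggregations up to time $t$.
\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:compare}

\textbf{Dispersion bound:} The proof in~\cite{star} tracks $\sum_c\varrho_c\|\bar\w_c^{(t)}-\bar\w^{(t)}\|$ and uses no convexity, which costs a factor $1+2\beta\eta_t$ per iteration. Unrolling leads to
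\begin{equation*}
\sum_{\ell=t_{k-1}}^{t-1}\beta\eta_\ell\prod_{j=\ell+1}^{t-1}(1+2\beta\eta_j),
\end{equation*}
which is estimated by two integral comparisons and a logarithmic inequality. Returning to $A^{(t)}$ costs a further factor $1/\varrho^{\mathsf{min}}$. Inequality~\eqref{eq:add} replaces all of this.

The local SGD argument of~\cite{wps} works with squared distances between pairs of machines. It separates off the noise, applies Young's inequality with a parameter tuned to $\tau$, and bounds the resulting product. This gives a better dependence on $\tau$ in the noise term, which Theorem~\ref{thm:main} does not require. Working with $\sqrt{A^{(t)}}$ and moving the center removes the pairs, the parameter and the product.

\textbf{Descent and induction:} In~\cite{star}, descent is proved for $\bar\w^{(t)}$ and then transferred to $\hat\w^{(t)}$ by two more expansions of $F$. We use the one expansion~\eqref{eq:descent} and Jensen's inequality. The nested induction of~\cite{star}, closed by a convexity argument in $t$ and two limiting cases, becomes the last display in the proof of Theorem~\ref{thm:main}.

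\textbf{Size of the constant:} Take $25$ equal clusters and $\tau=20$, as in the experiments of~\cite{star}, and for illustration let $\beta/\mu=10$, $\gamma=2/\mu$ and $\alpha=200$. In units of $\gamma(\sigma^2+\phi^2+\delta^2)$, the second term of $Z$ is about $1.8\times10^7$, while the second term of $Z_0$ is less than $3$.

\section{Conclusion}
\noindent We gave a short proof of the $\mathcal O(1/t)$ convergence theorem for {\tt TT-HF} under its original hypotheses. Between aggregations, all clusters apply the same nonexpansive map, up to a perturbation of the order of the step size. This reduces the dispersion bound to a triangle inequality and the rest of the analysis to that of SGD with a small bias. The resulting constant is at most cubic in the aggregation period and does not depend on the cluster sizes.

\appendix[Elementary Facts Used in the Proofs]

\begin{fact}
Under Assumption~\ref{as:loss}, $\nabla F$ is $\beta$-Lipschitz, $\mu\le\beta$, and for all $\mathbf u,\mathbf v$,
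\begin{gather}
F(\mathbf v)\le F(\mathbf u)+\nabla F(\mathbf u)^\top(\mathbf v-\mathbf u)+\frac\beta2\|\mathbf v-\mathbf u\|^2,\label{eq:smooth}\\
(\nabla F(\mathbf u)-\nabla F(\mathbf v))^\top(\mathbf u-\mathbf v)\ge\mu\|\mathbf u-\mathbf v\|^2,\label{eq:mono}\\
\|\nabla F(\mathbf u)\|^2\ge2\mu\,[F(\mathbf u)-F(\w^*)].\label{eq:pl}
\end{gather}
\end{fact}

\begin{proof}
The map $\nabla F$ is an average of $\beta$-Lipschitz maps. Integrating it along the segment from $\mathbf u$ to $\mathbf v$ gives~\eqref{eq:smooth}, and comparison with~\eqref{eq:sc} gives $\mu\le\beta$. Adding~\eqref{eq:sc} to its copy with $\mathbf u$ and $\mathbf v$ exchanged gives~\eqref{eq:mono}. The right side of~\eqref{eq:sc} is always at least $F(\mathbf u)-\|\nabla F(\mathbf u)\|^2/(2\mu)$, so taking $\mathbf v=\w^*$ gives~\eqref{eq:pl}.
\end{proof}

\begin{fact}
Let $p_j\ge0$ sum to one, and let $\bar{\mathbf a}=\sum_jp_j\mathbf a_j$. For every vector $\mathbf y$,
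\begin{equation}\label{eq:var}
\sum_jp_j\|\mathbf a_j-\mathbf y\|^2=\sum_jp_j\|\mathbf a_j-\bar{\mathbf a}\|^2+\|\bar{\mathbf a}-\mathbf y\|^2 .
\end{equation}
\end{fact}

\begin{proof}
Expand $\|(\mathbf a_j-\bar{\mathbf a})+(\bar{\mathbf a}-\mathbf y)\|^2$. The weighted cross terms sum to zero.
\end{proof}

\end{document}
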